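# Overcomplete Causal Disentanglement via Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal disentanglement explains observed variables as a mixture of causally related latent variables. The model is overcomplete when the latent variables outnumber the observed ones. For overcomplete linear models with unrestricted mixing, the existing guarantee requires every noise variable to be non-Gaussian. We determine when covariance matrices suffice, which settles the centered Gaussian case. Consider $d$ latent variables with at most $r$ parents each, one perfect intervention on each of them, and $p<d$ observed variables. We show that the graph and all parameters are identifiable, for all such graphs and generic mixing, if and only if $p\ge r+2$ and $d<p(p+1)/2$. The causal order is identifiable for every $d$ if and only if $p\ge 2r+2$. Under do-interventions, $r+2$ observed variables identify the whole model for every $d$. No faithfulness assumption is used. We also give an algorithm for the causal order whose time and sample complexity are polynomial for fixed $r$ and well-conditioned models.

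## 1 Introduction

Causal representation learning aims to find the variables that drive a system, and their causal relations, from indirect measurements (Schölkopf et al., 2021). Most of its identifiability theory assumes an injective map from latent to observed variables. For a linear map, this means at least one measurement per causal variable. Yet many experiments perturb more variables than they measure. For instance, the L1000 assay records 978 genes under perturbations of several thousand (Subramanian et al., 2017).

We study the overcomplete setting, in which $d$ latent variables follow a linear structural equation model and we see $p<d$ unknown linear combinations of them. Data come from an observational context and from one perfect intervention on each latent variable. Leyes Carreno, Meroni and Seigal (2024) prove that this model is generically identifiable if all noise variables are non-Gaussian. They also show that covariances do not suffice in general, and conclude that non-injective mixing makes non-Gaussianity necessary. This leaves open which overcomplete Gaussian models, if any, can be identified.

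We answer this question with exact thresholds in terms of the maximum in-degree $r$. The model is identifiable when $p\ge r+2$ and $d<p(p+1)/2$; see Section 3.2. Thus 100 observed variables identify up to 5049 Gaussian latent variables with up to 98 parents each. The causal order is identifiable from $2r+2$ observed variables, however many latent variables there are. None of these three bounds can be improved; see Section 3.3. Do-interventions remove the bound on $d$ for the parameters too. Section 4 gives a finite-sample guarantee for the causal order.

### 1.1 Motivating Example

Take $d=3$ and $p=2$, with standard Gaussian noise $\varepsilon$. Let $Z_1=\varepsilon_1$, $Z_2=\varepsilon_2$, and

$$Z_3=2Z_1+\varepsilon_3,\qquad X=\begin{bmatrix}-1&0&1\\-2&1&1\end{bmatrix}Z .$$

Context $k$ replaces $Z_k$ by an independent centered Gaussian of variance $s_k$, where $s=(2,2,5)$. The covariances of $X$ are

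$$\Sigma_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad \Sigma_1=\begin{bmatrix}3&1\\1&2\end{bmatrix},\quad \Sigma_2=\begin{bmatrix}2&1\\1&3\end{bmatrix},\quad \Sigma_3=\begin{bmatrix}6&7\\7&10\end{bmatrix}.$$

The same four matrices arise from $s=(2,2,1)$ and

$$Z_3=-2Z_2+\varepsilon_3,\qquad X=\begin{bmatrix}1&2&1\\0&3&1\end{bmatrix}Z .$$

Hence the data do not determine the parent of $Z_3$.

To see why, note that the column spaces of $\Sigma_1-\Sigma_0$ and $\Sigma_2-\Sigma_0$ are lines. The column space of $\Sigma_3-\Sigma_0$ is a plane containing the line of the parent. In $\mathbb R^2$, this plane contains every line. With a third generic observed variable, it contains only the line of the parent, even if we add many more isolated nodes. The ambiguity therefore comes from the size of $p$ relative to the number of parents.

### 1.2 Related Work

**Injective mixing.** Squires et al. (2023) identify a linear latent model with injective linear mixing from one perfect intervention per node. They show that an intervention changes the precision matrix by a matrix of rank at most two, and use the row spans of these differences to grow an ancestral set node by node. We use both techniques: Proposition 1 is the covariance form of their identity, and Algorithm 1 follows their scheme. Their test projects away the span of the nodes found so far. In our setting this span is all of $\mathbb R^p$ after $p$ steps, so a different test is needed.

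Other results allow nonlinear mixing (Ahuja et al., 2023; Buchholz et al., 2023; von Kügelgen et al., 2023), multi-node interventions (Varıcı et al., 2024; Lee et al., 2026; Cao et al., 2026), or cycles (Dadgostari and Nazemi, 2026). All of them assume injectivity.

**Overcomplete models.** Mixtures of independent sources can be identified through non-Gaussianity (Eriksson and Koivunen, 2004) or from several covariance matrices (De Lathauwer and Castaing, 2008). For causally related sources, the closest work is Leyes Carreno et al. (2024). They allow any graph and any $p\ge2$. They assume generic mixing, generic edge weights and non-Gaussian noise, and use cumulants whose order grows with $d$. We allow all edge weights and all noise distributions of finite variance. Table 1 gives a comparison.

**Compressed measurements.** Compressed sensing has been used to reduce the number of experiments in network reconstruction (Hayden et al., 2014) and to learn graphs through a designed sensing matrix (Sethuraman et al., 2022). Our mixing matrix is unknown. We borrow a standard argument from this area: sparse linear relations are preserved by a map that is injective on enough low-dimensional subspaces (Donoho and Elad, 2003; Lu and Do, 2008).

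| | Noise | Conditions | Identified |
|---|---|---|---|
| Squires et al. (2023) | Any | $d\le p$ | Graph and parameters |
| Leyes Carreno et al. (2024) | Non-Gaussian | $p\ge2$ | Graph and parameters |
| Theorem 1 | Any | $p\ge r+2$, $d<p(p+1)/2$ | Graph and parameters |
| Theorem 2 | Any | $p\ge2r+2$ | Causal order |
| Theorem 3 | Any | $p\ge r+2$, do-interventions | Graph and parameters |

*Table 1. Linear causal disentanglement from one perfect intervention per latent node.*

## 2 Setup

Fix $p\ge2$ and $r\ge1$. Write $[d]=\{1,\dots,d\}$, and let $N=p(p+1)/2$ be the dimension of the space of symmetric $p\times p$ matrices. Context $0$ is observational and contexts $1,\dots,d$ are interventional.

**Assumption 1.**

(a) **Sparse linear latent model.** The graph $\mathcal G$ is a directed acyclic graph (DAG) on $[d]$ in which each node has at most $r$ parents. In context $0$,
$$Z=AZ+\varepsilon,\qquad \operatorname{Cov}(\varepsilon)=\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d),$$
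where every $\omega_k>0$, and $A_{kj}\ne0$ exactly when $j\to k$ in $\mathcal G$.

(b) **One perfect intervention per node.** In context $k$, the $k$th equation is replaced by $Z_k=\eta_k$, where $\eta_k$ is uncorrelated with $\varepsilon$ and has variance $s_k\ge0$. If $k$ has no parents, then $s_k\ne\omega_k$.

(c) **Linear mixing.** In all contexts $X=FZ$, for one unknown matrix $F\in\mathbb R^{p\times d}$.

One of our results concerns the following special case.

**Assumption 2 (Do-interventions).** We have $s_k=0$ for all $k$.

**Remark 1 (Labels and scales).** Part (b) does not assume known targets. It names each latent node after the context that targets it, which removes the permutation ambiguity. Its last sentence excludes interventions that change no covariance. One ambiguity remains. For an invertible diagonal matrix $\Lambda$, replacing $Z$ by $\Lambda Z$ turns $(F,A,\omega,s)$ into $(F\Lambda^{-1},\Lambda A\Lambda^{-1},\Lambda^2\omega,\Lambda^2s)$ and does not change $X$. We call this a *rescaling*. Every model can be rescaled to be *normalized*, meaning $\Omega=I$.

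Let $\Sigma_k$ be the covariance of $X$ in context $k$. A *solution* is any model that satisfies Assumption 1 and has the same $\Sigma_0,\dots,\Sigma_d$ as the true model. We mark its parameters with primes. Solutions are not assumed to be generic. The model is *identifiable* if every solution is a rescaling of it.

A property holds *for generic mixing* if, for **every** admissible $(A,\omega,s)$, it holds for all $F$ outside the zero set of a nonzero polynomial. It *fails on an open set* if, for some admissible DAG, it is false on a nonempty open set of parameters. Centered Gaussian distributions are determined by their covariances, so for them our negative results apply to every method.

We write $\mathrm{pa}(k)$ and $\mathrm{an}(k)$ for the parents and strict ancestors of $k$. A *source* is a node without parents. The *causal order* is the ancestor relation, that is, the transitive closure of $\mathcal G$. A set $S\subseteq[d]$ is *ancestral* if it contains the parents of all its elements. Angle brackets denote linear span, and $\mathbb R^S=\langle e_j:j\in S\rangle$.

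## 3 Identifiability without Injective Mixing

We first state the three identifiability results. Their proofs are assembled at the end of the section.

**Theorem 1.** *Let $d>p$, under Assumption 1. If $p\ge r+2$ and $d<N$, then the model is identifiable for generic mixing. If either inequality is violated, then identifiability fails on an open set.*

**Theorem 2.** *Under Assumption 1, if $p\ge2r+2$, then for every $d$ and generic mixing, all solutions have the same causal order. If $p\le2r+1$ and $d\ge N+4r+1$, then this fails on an open set.*

**Theorem 3.** *Require the model and its solutions to satisfy Assumptions 1 and 2. If $p\ge r+2$, then for every $d$ the model is identifiable for generic mixing. If $p\le r$ and $d>p$, then identifiability fails on an open set.*

The true in-degree need not be known. One can always take the largest $r$ that the theorem permits.

### 3.1 Preliminaries

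For vectors $x,y$, write $x^{\otimes2}=xx^\top$ and $x\odot y=xy^\top+yx^\top$.

**Fact 1.** *The matrix $x\odot y$ vanishes only if $x=0$ or $y=0$. If it is nonzero, its column space is $\langle x,y\rangle$, and $x\odot y=x'\odot y'$ implies that $x'$ is a nonzero multiple of $x$ or of $y$.*

*Proof.* The quadratic form of $x\odot y$ is $z\mapsto2(x^\top z)(y^\top z)$. The first and last claims follow from unique factorization of polynomials. For nonzero $x,y$, the form has rank two if they are independent and rank one otherwise, which gives the column space. ∎

Let $T=(I-A)^{-1}$ and $M=FT$, so that $X=M\varepsilon$ in context $0$. For fixed $A$, the map $F\mapsto M$ is a linear bijection. We may therefore specify a model, and genericity, in terms of $M$.

Let $m_k$ be the $k$th column of $M$, and let $t_k$ be the $k$th row of $T$, written as a column vector. Since $T=I+AT$,

$$b_k:=t_k-e_k=\sum_jA_{kj}t_j. \tag{1}$$

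The vectors $t_j$ form a basis, so $b_k=0$ exactly when $k$ is a source. The vector $b_k$ is supported on $\mathrm{an}(k)$. Hence $\mathbb R^S=\langle t_j:j\in S\rangle$ for every ancestral $S$.

Put $c_k=M\Omega t_k$ and $v_k=M\Omega b_k$. Then

$$c_k=\omega_km_k+v_k,\qquad v_k=\sum_jA_{kj}c_j. \tag{2}$$

**Proposition 1.** *Let $\gamma_k=s_k-\omega_k+b_k^\top\Omega b_k$. Then*

$$\Sigma_0=\sum_k\omega_km_k^{\otimes2},\qquad \Delta_k:=\Sigma_k-\Sigma_0=\gamma_km_k^{\otimes2}-m_k\odot v_k. \tag{3}$$

*Proof.* The first identity follows from $X=M\varepsilon$. Let $Z=T\varepsilon$. The vector $Z+(\eta_k-Z_k)Te_k$ satisfies every structural equation other than the $k$th. Its $k$th coordinate is $\eta_k$, because $T_{kk}=1$. It is therefore the latent vector in context $k$.

In that context $X=M\tilde\varepsilon$, where $\tilde\varepsilon$ is $\varepsilon$ with its $k$th coordinate replaced by $\eta_k-b_k^\top\varepsilon$. We have $\operatorname{Cov}(\tilde\varepsilon)-\Omega=\gamma_ke_k^{\otimes2}-e_k\odot\Omega b_k$. Multiply by $M$ on the left and $M^\top$ on the right. ∎

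### 3.2 Sufficiency

In this subsection, the model and its solutions are normalized. Define

$$w_k=\tfrac{\gamma_k}2e_k-b_k,\qquad D_k=e_k\odot w_k,\qquad L_k=\langle e_k,b_k\rangle=\langle t_k,b_k\rangle .$$

These objects do not depend on $M$, and $\Delta_k=MD_kM^\top$. Assumption 1(b) ensures that $w_k\ne0$. Thus $D_k$ has column space $L_k$, which is a line for a source and a plane otherwise.

A generic $M$ is injective on each member of any fixed finite list of subspaces of dimension at most $p$. We always include $L_1,\dots,L_d$ in this list. Then $\Delta_k\ne0$, and its column space is $W_k:=ML_k$. Applying Fact 1, (2) and (3) to any solution gives

$$W_k=\langle m'_k,v'_k\rangle=\langle c'_k,v'_k\rangle. \tag{4}$$

For $J\subseteq[d]$, write $L_J=\sum_{j\in J}L_j$ and $W_J=\sum_{j\in J}W_j$.

**The causal order.** The spaces $W_k$ satisfy many linear relations simply because they lie in $\mathbb R^p$. The short relations, however, all come from $\mathbb R^d$.

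**Proposition 2.** *Suppose $M$ is injective on $L_J$ whenever $|J|\le r+1$. Then every solution has the causal order of $\mathcal G$.*

*Proof.* By (4), there are unique $z_k,\tilde z_k\in L_k$ with $Mz_k=c'_k$ and $M\tilde z_k=v'_k$, and they span $L_k$. By (2), $M$ annihilates $\tilde z_k-\sum_jA'_{kj}z_j$. This vector lies in $L_J$ for $J=\{k\}\cup\mathrm{pa}'(k)$, so it is zero. Hence

$$L_k=\Big\langle z_k,\ \sum_jA'_{kj}z_j\Big\rangle. \tag{5}$$

Since $e_k\in L_k$ for all $k$, the vectors $z_1,\dots,z_d$ span $\mathbb R^d$ and so form a basis. It follows from (5) that $\dim L_S=|S|$ exactly when $S$ is ancestral in $\mathcal G'$.

The same statement applies to the true model, so $\mathcal G$ and $\mathcal G'$ have the same ancestral sets. These determine the order, because $\{k\}\cup\mathrm{an}(k)$ is the smallest ancestral set containing $k$. ∎

The next lemma lets us compute the order.

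**Lemma 1.** *Assume the hypothesis of Proposition 2. Let $S$ be ancestral and let $k\notin S$ be a non-source. Then $\mathrm{pa}(k)\subseteq S$ if and only if $W_k\cap W_P\ne\{0\}$ for some $P\subseteq S$ with $|P|\le r$.*

*Proof.* By (2), the nonzero vector $v_k$ lies in $W_k\cap W_{\mathrm{pa}(k)}$. This proves one direction.

Conversely, suppose $W_k\cap W_P\neq\{0\}$. Injectivity on $L_k+L_P$ gives a nonzero vector $\alpha t_k+\beta b_k$ in $L_P\subseteq\langle t_j:j\in S\rangle$. Expand it in the basis $(t_j)$ using (1). The coefficient of $t_k$ gives $\alpha=0$. Then $\beta\neq0$, so $A_{kj}=0$ for all $j\notin S$. ∎

Let $\mathrm{Test}(k,S)$ denote the intersection condition in Lemma 1.

> **Algorithm 1: Order from sparse relations**
>
> **Input:** $\Sigma_0,\dots,\Sigma_d$ and $r$. **Output:** $\mathrm{an}(k)$ for all $k$.
>
> 1. Let $S=\{k:\operatorname{rank}\Delta_k=1\}$, and set $\mathrm{an}(k)=\varnothing$ for $k\in S$.
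> 2. While $S\ne[d]$:
>    - Choose $k\notin S$ for which $\mathrm{Test}(k,S)$ holds.
>    - For $j\in S$, let $S_j=\{i\in S: i\ne j,\ j\notin\mathrm{an}(i)\}$.
>    - Set $\mathrm{an}(k)=\{j\in S:\mathrm{Test}(k,S_j)\text{ fails}\}$, and add $k$ to $S$.

The algorithm is correct under the hypothesis of Proposition 2. Step 1 finds the sources. By Lemma 1 and acyclicity, a suitable $k$ always exists and $S$ stays ancestral. Each $S_j$ is ancestral, and $j\in\mathrm{an}(k)$ exactly when $\mathrm{pa}(k)\not\subseteq S_j$.

**Remark 2.** Proposition 2 and Algorithm 1 use only the differences $\Delta_k$. They therefore also apply to $X=FZ+\xi$, where $\xi$ is uncorrelated with $Z$ and has an arbitrary unknown covariance shared by all contexts. Moreover, every DAG with a given causal order contains the transitive reduction of that order. So if $\mathcal G$ is a polytree, or a layered network with edges only between consecutive layers, it is the unique sparsest graph among all solutions.

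**The parameters.** We first show that $M$ determines the rest of the model.

**Lemma 2.** *Suppose $M$ is injective on $L_k+\langle t_j:j\in P\rangle$ for all $k$ and all $|P|\le r$. Then a normalized solution with $M'=M$ equals the true model.*

*Proof.* By (3), $m_k\odot M(w'_k-w_k)=0$. Fact 1 gives $M(w'_k-w_k)=0$.

We prove $t'_k=t_k$ by induction along a topological order of $\mathcal G'$. By (1) and the induction hypothesis, $b'_k\in\langle t_j:j\in\mathrm{pa}'(k)\rangle$. Hence $w'_k-w_k$ lies in a subspace on which $M$ is injective, and $w'_k=w_k$. The $k$th coordinates of $b_k$ and $b'_k$ vanish, so $\gamma'_k=\gamma_k$ and $b'_k=b_k$. This completes the induction.

Thus $T'=T$, which gives $A'=A$ and $F'=F$. Finally, $\gamma'=\gamma$ gives $s'=s$. ∎

By Fact 1, $\Delta_k$ leaves at most two candidates for the direction of $m_k$. We use $\Sigma_0$ to exclude every wrong combination of candidates.

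**Lemma 3.** *Let $d<N$, and suppose $x_1,\dots,x_d\in\mathbb R^d$ do not form an orthogonal basis. Then, for generic $M$,*
$$MM^\top\notin U(M):=\big\langle(Mx_k)^{\otimes2}:k\in[d]\big\rangle .$$

*Proof.* Let $\ell\le d$ be the maximum of $\dim U(M)$. It suffices to find one $M$ with $\dim U(M)=\ell$ and $MM^\top\notin U(M)$. Indeed, some minor of size $\ell+1$ of the $d+1$ vectorized matrices is then a nonzero polynomial in $M$. The conclusion holds wherever this minor is nonzero. We use below that the matrices $g^{\otimes2}$, for $g\in\mathbb R^p$, span all symmetric matrices.

*Case 1: the $x_k$ span a proper subspace $V$.* Choose $M_0$ with $\dim U(M_0)=\ell$. We may assume it vanishes on $V^\perp$. Take a unit vector $h\in V^\perp$ and put $M=M_0+gh^\top$. Then
$$U(M)=U(M_0),\qquad MM^\top=M_0M_0^\top+g^{\otimes2}.$$
If $M_0M_0^\top\notin U(M_0)$, take $g=0$. Otherwise take $g$ with $g^{\otimes2}\notin U(M_0)$, which exists because $\ell<N$.

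*Case 2: the $x_k$ form a basis.* Then $I=\sum_{i,j}Q_{ij}x_ix_j^\top$, where $Q$ is the inverse of their Gram matrix. This matrix is not diagonal, so after relabeling $Q_{12}\ne0$.

Choose independent $g_1,g_2\in\mathbb R^p$. Since $d+1\le N$, we can choose $g_3,\dots,g_d$ one at a time so that
$$g_1\odot g_2,\quad g_1^{\otimes2},\ \dots,\ g_d^{\otimes2}$$
are linearly independent. Define $M$ by $Mx_k=g_k$ for $k\le2$ and $Mx_k=\lambda g_k$ for $k\ge3$. For all $\lambda\ne0$, the space $U(M)$ is the same and has dimension $d$. As $\lambda\to0$,
$$MM^\top\to Q_{11}g_1^{\otimes2}+Q_{22}g_2^{\otimes2}+Q_{12}\,g_1\odot g_2,$$
which lies outside this space. Any small enough $\lambda\ne0$ therefore works. ∎

**Proposition 3.** *If $p\ge r+2$ and $d<N$, then the model is identifiable for generic mixing.*

*Proof.* For a nonempty set $J$ of non-sources, let $x_k=w_k$ for $k\in J$ and $x_k=e_k$ otherwise. Choose $k\in J$ with no ancestor in $J$, and choose $j$ with $(b_k)_j\ne0$. Then $j\in\mathrm{an}(k)$, so $x_j=e_j$ and $x_j^\top x_k\ne0$. Hence Lemma 3 applies.

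Take $M$ generic, so that:

- the conclusion of Lemma 3 holds for every such $J$;
- the matrices $m_k^{\otimes2}$ are linearly independent, which is possible because $d\le N$;
- the hypothesis of Lemma 2 holds, which is possible because its subspaces have dimension at most $r+2$.

Consider a normalized solution. By Fact 1, each $m'_k$ is a nonzero multiple of $m_k$ or of $Mw_k$. Let $J$ be the set of $k$ for which it is not a multiple of $m_k$. This set contains no source. Since $MM^\top=\Sigma_0=\sum_k(m'_k)^{\otimes2}$, the first property forces $J=\varnothing$. The second then gives $m'_k=\pm m_k$. After rescaling by signs, $M'=M$, and Lemma 2 applies. ∎

Under do-interventions, the bound on $d$ is unnecessary.

**Proposition 4.** *Let $p\ge r+2$, and require the model and its solutions to satisfy Assumption 2. Then the model is identifiable for generic mixing.*

The proof is in Appendix A. It shows that every solution has $M'=MY$, for $Y$ in a finite list that does not depend on $M$.

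### 3.3 Worst-case Necessity

We construct alternative solutions from the following observation, which is immediate from (3).

**Lemma 4.** *Let a second model satisfy $M'=M$, $\sum_k\omega'_km_k^{\otimes2}=\Sigma_0$, and $v'_k=v_k+\lambda_km_k$ for some scalars $\lambda_k$. If $\gamma'_k=\gamma_k+2\lambda_k$ for all $k$, then the two models have the same covariances.*

The last condition can be met by choosing $s'$. The resulting difference $s'-s$ does not depend on $s$. Hence $s'$ satisfies Assumption 1(b) once all $s_k$ are large, uniformly over bounded sets of the other parameters and the $\lambda_k$.

**Proposition 5.** *Let $d>p$. In each case below there is a DAG, and a nonempty open set of its parameters, with a solution of the stated kind.*

(a) *If $p\le r+1$: a solution with a different graph.*

(b) *If $d\ge N$: a solution that is not a rescaling. If also $r\ge2$, its graph can be taken to differ.*

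(c) *If $p\le2r+1$ and $d\ge N+4r+1$: a solution with a different causal order and the same number of edges.*

(d) *If $p\le r$, with both models satisfying Assumption 2: a solution that is not a rescaling.*

*Proof.* Nodes that we do not mention are isolated. In (a)–(c), all $s_k$ are taken large.

(a) Give node $k=p+1$ the parents $1,\dots,p-1$, and suppose $m_2,\dots,m_{p+1}$ form a basis of $\mathbb R^p$. Then there are coefficients, continuous in the parameters, with
$$v_k+\lambda_km_k=\sum_{j=2}^pA'_{kj}\,\omega_jm_j .$$
Keep $M$ and $\omega$, and use these $A'_{kj}$ as the only edge weights. Lemma 4 gives a solution without the edge $1\to k$.

(b) Take the single edge $1\to2$. Suppose $m_1,m_2$ are independent and the $m_k^{\otimes2}$ span all symmetric matrices, as is possible for $d\ge N$. We have $v_2=A_{21}\omega_1m_1$. Put
$$m'_2=m_2-\tfrac2{\gamma_2}v_2,\qquad m'_k=m_k\quad(k\ne2).$$
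Expanding shows that
$$\gamma_2(m'_2)^{\otimes2}+m'_2\odot v_2=\gamma_2m_2^{\otimes2}-m_2\odot v_2 . \tag{6}$$

As $s_2\to\infty$, we have $m'_2\to m_2$. By the spanning assumption, the equation $\sum_k\omega'_k(m'_k)^{\otimes2}=\Sigma_0$ has solutions $\omega'\to\omega$, which are eventually positive. Set $A'_{21}=-A_{21}\omega_1/\omega'_1$, so that $v'_2=-v_2$. Choose $s'$ so that $\gamma'=\gamma$. The difference $s'-s$ stays bounded, so $s'$ is admissible. By (3) and (6), this is a solution. It is not a rescaling, because $m'_2$ is not parallel to $m_2$.

If $r\ge2$, add the edge $2\to3$ to the true graph, so that $v_3=A_{32}(\omega_2m_2+v_2)$. The vectors $c'_1,c'_2$ lie in $\langle m_1,m_2\rangle$ and converge to its basis $\omega_1m_1,\ \omega_2m_2-v_2$. Hence $v_3=A'_{31}c'_1+A'_{32}c'_2$ with bounded coefficients, and $A'_{31}\to2A_{32}A_{21}\ne0$. With these weights $v'_3=v_3$, and we obtain a solution with the extra edge $1\to3$.

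All limits here are locally uniform in $(M,A,\omega)$, so both constructions work on an open set.

(c) Take $2r$ disjoint edges $i\to i^*$ for $i\in[2r]$, and a further node $k$ with parents $1^*,\dots,r^*$. At least $N$ nodes remain isolated. Choose a base point at which:

- all edge weights and all $\omega_j$ equal one;
- $m_{i+r}=m_i$ and $m_{(i+r)^*}=m_{i^*}$ for $i\le r$;
- $m_k$ and the $2r$ vectors $m_i,m_{i^*}$ with $r<i\le2r$ span $\mathbb R^p$;
- the matrices $m_j^{\otimes2}$ of the isolated nodes span all symmetric matrices.

The third requirement can be met because $p\le2r+1$. At the base point, $v_k=\sum_{i=r+1}^{2r}(m_i+m_{i^*})$. Throughout a small neighborhood we can therefore write
$$v_k+\lambda_km_k=\sum_{i=r+1}^{2r}(x_im_i+y_im_{i^*}),$$
with $x_i,y_i$ close to one and $\lambda_k$ close to zero. Also $v_{i^*}=g_im_i$, where $g_i=A_{i^*i}\,\omega_i$ is close to one.

Delete the edges into $k$. For $r<i\le 2r$, add the edge $i^*\to k$ with weight $x_i/g_i$, and set $\omega'_{i^*}=y_ig_i/x_i$. By (2), $v'_k=v_k+\lambda_km_k$, and no other $v_j$ changes. The variances have changed only slightly. We cancel their effect on $\Sigma_0$ by a small change to the variances of the isolated nodes. Lemma 4 gives a solution in which $1^*$ is no longer an ancestor of $k$.

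(d) Normalize the model, and give node $k=p+1$ the parents $1,\dots,p$. Suppose $M$ has no zero column and $m_1,\dots,m_p$ form a basis. Let $x\in\mathbb R^{[p]}$ solve $Mx=m_k$, and suppose $b_k^\top x\ne1$. These conditions define a nonempty open set. Put
$$\lambda_k=2(1-b_k^\top x)/\|x\|^2,\qquad b'_k=b_k+\lambda_kx .$$
The nodes $1,\dots,p$ are sources, so we realize $b'_k$ by taking it as row $k$ of $A'$. Keep $M$ and $\Omega=I$. We have $\|b'_k\|^2=\|b_k\|^2+2\lambda_k$, so Lemma 4 applies with $s'=s=0$. The only rescaling that preserves $M$ is the identity, and $A'\ne A$. ∎

*Proof of Theorems 1–3.* Theorem 1 combines Proposition 3 with Proposition 5(a,b). For Theorem 2, note that $\dim L_J\le2r+2$ when $|J|\le r+1$. Thus Proposition 2 applies to generic $M$ when $p\ge2r+2$, and Proposition 5(c) is the converse. Theorem 3 combines Proposition 4 with Proposition 5(d). ∎

## 4 Finite-Sample Results

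Algorithm 1 can be made stable under estimation error. We normalize the model and allow measurement noise as in Remark 2. Call the model *$\kappa$-conditioned*, for $\kappa\ge1$, if:

1. The operator norms of $T$, $T^{-1}$, $M$ and all $\Sigma_k$ are at most $\kappa$.
2. Every edge has $|A_{kj}|\ge1/\kappa$, and every source has $|s_k-1|\ge1/\kappa$.
3. $\|Mx\|\ge\|x\|/\kappa$ for all $x\in L_J$ with $|J|\le r+1$.

**Theorem 4.** *Suppose the model is $\kappa$-conditioned. Given $r$, $\kappa$, and symmetric matrices $\widehat\Sigma_0,\dots,\widehat\Sigma_d$ with*
$$\|\widehat\Sigma_k-\Sigma_k\|\le\epsilon:=\frac{\kappa^{-25}}{100\sqrt r},$$
*the causal order can be computed with $d^{r+O(1)}$ elementary steps and operations on $p\times p$ matrices.*

The proof is in Appendix B. For Gaussian data, the sample covariance of $n\ge p+u$ observations has error $O(\|\Sigma_k\|\sqrt{(p+u)/n})$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Section 4.7). Hence $O(r\kappa^{52}(p+\log(d/\delta)))$ samples per context suffice with probability $1-\delta$. We have not optimized the exponent.

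Condition 3 holds with polynomial $\kappa$ even at the threshold $p=2r+2$. Let $F$ have independent standard Gaussian entries. Its restriction to $TL_J$ is a standard Gaussian matrix with at most $p$ columns. If its least singular value is below $\tau$, then some column is within $\tau\sqrt p$ of the span of the others. This has probability at most $p^{3/2}\tau$. By a union bound over $J$, condition 3 holds with probability $1-\delta$ once
$$\kappa\ge\|T^{-1}\|\,p^{3/2}d^{r+1}/\delta .$$
Also $\|F\|^2\le pd/\delta$ with probability $1-\delta$, by Markov's inequality.

Now fix $r$. Suppose that $T$, $T^{-1}$, $s$, the measurement noise covariance and the reciprocal margins in condition 2 are polynomially bounded in $d$. Then a constant number of unknown random measurements reveal the causal order, with time and sample size polynomial in $d$ and $1/\delta$.

## 5 Discussion

Linear causal disentanglement is possible with neither injective mixing nor non-Gaussian noise. For bounded in-degree, the full model requires about $\sqrt{2d}$ observed variables, while the causal order requires a number independent of $d$. Several questions remain.

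**Thresholds for individual graphs.** Our lower bounds concern the worst graph of a given in-degree. Particular graphs may need fewer observed variables. For do-interventions, Theorem 3 leaves the single value $p=r+1$ undecided.

**Efficient recovery of parameters.** The proofs of Propositions 3 and 4 consider exponentially many candidates. We do not know whether the parameters can be found in polynomial time throughout the identifiable range. Nor do we know whether the factor $d^r$ in Theorem 4 can be avoided.

**Soft interventions.** We used that the column space of $\Delta_k$ contains both $c_k$ and $v_k$. This can fail when an intervention changes the incoming weights without removing them, so that setting may have different thresholds.

## Appendix A. Proof of Proposition 4

Normalize the model and its solutions. Under Assumption 2, $\gamma_k=\|b_k\|^2-1$.

A *partial lift* consists of a linearly ordered set $S\subseteq[d]$ and, for each $k\in S$, a vector $y_k\in L_k$ and weights $A'_{kj}$ supported on the elements of $S$ before $k$. These data must satisfy one condition. Define recursively $b'_k=\sum_jA'_{kj}t'_j$ and $t'_k=e_k+b'_k$, and let $Y:\mathbb R^S\to\mathbb R^d$ be the linear map with $Ye_k=y_k$. We require

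$$D_k=(\|b'_k\|^2-1)\,y_k^{\otimes2}-y_k\odot Yb'_k\qquad\text{for all }k\in S. \tag{7}$$

This definition does not involve $M$.

**Step 1: there are finitely many partial lifts.** We use induction on $|S|$, starting from $S=\varnothing$. We also show that $S$ is ancestral in $\mathcal G$, and that $Y$ is an invertible map of $\mathbb R^S$ to itself, triangular in the given order.

Fix a partial lift with these properties, and consider an extension by a node $k\notin S$. By (7) and Fact 1, $\langle y_k,Yb'_k\rangle=L_k$. The vector $Yb'_k$ lies in $\mathbb R^S$, so its $k$th coordinate is zero. Hence $Yb'_k=\mu b_k$ for some $\mu$.

If $k$ is a source, then $b'_k=0$, and (7) gives $y_k=\pm e_k$.

Otherwise $\dim L_k=2$. So $\mu\ne0$, and $y_k=\alpha e_k+\beta b_k$ with $\alpha\ne0$. Thus $b_k\in\mathbb R^S$, which gives $\mathrm{pa}(k)\subseteq S$ by (1). The number $q=\|Y^{-1}b_k\|^2$ is fixed by the given partial lift. Put $\gamma'=\|b'_k\|^2-1=\mu^2q-1$. Comparing the coefficients of $e_k^{\otimes2}$, $e_k\odot b_k$ and $b_k^{\otimes2}$ in (7) gives

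$$\gamma'\alpha^2=\gamma_k,\qquad\alpha(\gamma'\beta-\mu)=-1,\qquad\beta(\gamma'\beta-2\mu)=0 .$$

Either $\beta=0$ and $\alpha\mu=1$, or $\gamma'\beta=2\mu\ne0$ and $\alpha\mu=-1$. In both cases, the first equation becomes $\alpha^2=q-\gamma_k$. There are therefore at most four choices of $(\alpha,\beta,\mu)$.

Each choice determines $y_k$ and $b'_k$. The vector $b'_k$ determines the weights $A'_{kj}$, since the $t'_j$ for $j\in S$ are independent. Whether or not $k$ is a source, $S\cup\{k\}$ is ancestral and the extended $Y$ is triangular with nonzero diagonal. This completes the induction.

**Step 2: choice of $M$.** By Step 1 and $p\ge r+2$, a generic $M$ satisfies the hypothesis of Lemma 2 and the following two conditions.

(i) It is injective on $L_k+\langle Yt'_j:j\in P\rangle$ for every partial lift, every $k\in[d]$, and every $P\subseteq S$ with $|P|\le r$.

(ii) We have $M(YY^\top-I)M^\top\ne0$ for every partial lift with $S=[d]$ and $YY^\top\ne I$.

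Condition (ii) is generic because a nonzero symmetric matrix has a nonzero quadratic form.

**Step 3: every solution lifts.** Take a solution and order the nodes topologically for $\mathcal G'$. By (4), there are unique $y_k\in L_k$ with $My_k=m'_k$. Thus $M'=MY$, where $Y$ has columns $y_k$. We claim that each initial segment, with the weights $A'$, is a partial lift.

Assume this for the nodes before $k$. We have $Yb'_k\in\langle Yt'_j:j\in\mathrm{pa}'(k)\rangle$, and $MYb'_k=v'_k\in ML_k$ by (4). Condition (i) gives $Yb'_k\in L_k$. Both sides of (7) are then symmetric matrices with column space inside $L_k$. By (3), both are sent to $\Delta_k$ by $D\mapsto MDM^\top$. Since $M$ is injective on $L_k$, they are equal. This proves the claim.

**Step 4: conclusion.** Equality of the observational covariances gives $MYY^\top M^\top=MM^\top$. By (ii), $Y$ is orthogonal. It is also triangular, so it is diagonal with entries $\pm1$. After rescaling by signs, $M'=M$, and Lemma 2 finishes the proof. ∎

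## Appendix B. Proof of Theorem 4

Let $a_k$ be row $k$ of $A$, as a column vector, so that $b_k=T^\top a_k$. For a non-source, $1/\kappa\le\|a_k\|\le\|I-A\|\le\kappa$.

**Step 1: estimating $W_k$.** By condition 3, each nonzero singular value of $\Delta_k$ is at least $\kappa^{-2}$ times the corresponding one of $D_k$. Also $\|\Delta_k\|\le\kappa$, since $\Delta_k$ is a difference of positive semidefinite matrices of norm at most $\kappa$. Hence $\|D_k\|\le\kappa^3$.

For a source, the nonzero singular value of $D_k$ is $|s_k-1|\ge\kappa^{-1}$. For a non-source, the two nonzero singular values have product $\|b_k\|^2\ge\kappa^{-4}$, so each is at least $\kappa^{-7}$. In both cases, all nonzero singular values of $\Delta_k$ are at least $\kappa^{-9}$.

Obtain $\widetilde\Delta_k$ from $\widehat\Sigma_k-\widehat\Sigma_0$ by setting to zero all eigenvalues of magnitude below $\kappa^{-9}/2$. By Weyl's inequality, it has the same rank as $\Delta_k$ and is within $4\epsilon$ of it. In particular, we find the sources correctly.

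Let $\Pi_k$ and $\widehat\Pi_k$ be the orthogonal projections onto $W_k$ and onto the column space $\widehat W_k$ of $\widetilde\Delta_k$. They have equal rank, so

$$\|\widehat\Pi_k-\Pi_k\|=\|(I-\widehat\Pi_k)\Pi_k\|=\|(I-\widehat\Pi_k)(\Delta_k-\widetilde\Delta_k)\Delta_k^\dagger\|\le4\epsilon\kappa^9=:\zeta .$$

**Step 2: a stable score.** Let $\lambda=\kappa^{-10}/4$. For $|P|\le r$, define

$$\rho(k,P)=\min\Big(\big\|x-\sum_{j\in P}\Pi_jy_j\big\|^2+\lambda^2\sum_{j\in P}\|y_j\|^2\Big)^{1/2},$$

where the minimum is over unit vectors $x\in W_k$ and all $y_j\in\mathbb R^p$. Define $\widehat\rho$ in the same way from the estimated spaces. Minimizing over the $y_j$ shows that $\widehat\rho(k,P)^2$ is the least eigenvalue of the compression of $(I+\lambda^{-2}\sum_{j\in P}\widehat\Pi_j)^{-1}$ to $\widehat W_k$. It can thus be computed with $O(r)$ matrix operations.

Both scores are at most one, so their minimizers satisfy $\sum_j\|y_j\|\le\sqrt r/\lambda$. Each unit vector of $W_k$ is within $2\zeta$ of a unit vector of $\widehat W_k$, and conversely. Therefore

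$$|\widehat\rho-\rho|\le\zeta\,(2+\sqrt r/\lambda)\le\tfrac6{25}\kappa^{-6}<\tfrac14\kappa^{-6}. \tag{8}$$

**Step 3: a gap.** Let $S$ be ancestral and let $k\notin S$ be a non-source.

Suppose first that $\mathrm{pa}(k)\subseteq S$. Take $P=\mathrm{pa}(k)$, $x=v_k/\|v_k\|$ and $y_j=A_{kj}c_j/\|v_k\|$. The residual vanishes by (2). Since $\|c_j\|\le\kappa^2$ and $\|v_k\|\ge\kappa^{-2}\|a_k\|$, we get
$$\rho(k,P)\le\lambda\kappa^4=\tfrac14\kappa^{-6}.$$

Now suppose that $k$ has a parent outside $S$, and let $P\subseteq S$ with $|P|\le r$. Write a unit vector of $W_k$ as $x=MT^\top(\alpha e_k+\beta a_k)$. Condition 1 gives $1\le\kappa^3(\alpha^2+\beta^2)^{1/2}$. Any $y\in W_P$ has the form $MT^\top h$ with $T^\top h\in L_P$, and this $h$ is supported on $S$. We apply conditions 1 and 3, and then keep only the coordinates of $k$ and of a parent outside $S$. This gives

$$\|x-y\|\ge\kappa^{-2}\|\alpha e_k+\beta a_k-h\|\ge\kappa^{-3}(\alpha^2+\beta^2)^{1/2}\ge\kappa^{-6}.$$

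Hence $\rho(k,P)\ge\kappa^{-6}$.

By (8), $\mathrm{pa}(k)\subseteq S$ if and only if $\widehat\rho(k,P)<\kappa^{-6}/2$ for some $P\subseteq S$ with $|P|\le r$. We use this condition as $\mathrm{Test}(k,S)$ in Algorithm 1. The algorithm makes $O(d^2)$ tests, each over at most $(d+1)^r$ sets $P$, and returns the causal order. ∎
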